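# Byzantine-Resilient Actor-Critic Learning for Service Systems under Fully Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized actor-critic learning in service systems with unbounded queues, where Byzantine agents choose both their messages and their actions as arbitrary functions of the past. The convergence theorems of Jiang et al. (2026) require the Byzantine policies to converge. We remove this requirement. For a block least-squares version of their algorithm, we prove that a single stationary Byzantine policy accounts for all critics, actor directions and rewards in a block of length $n$. The expected error is $O(n^{-1/2})$, plus an explicit term for reward heterogeneity. The actors approach a chain transitive set of a differential inclusion determined by the model alone. Their average first-order regret after $T$ steps is $\tilde O(T^{-1/4})$ plus a heterogeneity term. We also show that the algorithm has to be changed. With exact features and identical rewards, one slowly oscillating Byzantine agent drives the original actor almost surely to its worst policy, whereas ours reaches the best one.

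## 1. Introduction

### 1.1. Motivation

A compromised router can do more than send false parameters. It can misroute jobs, change cache contents, and time these actions to the progress of learning. Filtering messages does not remove the resulting distortion, because it enters through the transitions that honest agents observe.

Jiang et al. (2026) analyze resilient multi-agent reinforcement learning (MARL) for service systems with job-server affinity. Their Theorem 3.10 places the critics near a mean-field solution, and their Theorem 3.11 describes the actors by a differential inclusion. Both rely on their Assumption 3.8, under which each Byzantine policy converges and moves no faster than the actor. They leave adaptive adversaries as future work.

We address three questions: (1) whether their algorithm survives without this assumption; (2) what can be learned against an attacker who never settles; and (3) how quickly it can be learned.

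### 1.2. Related work

Consensus-based actor-critic learning is due to Zhang et al. (2018). Wu et al. (2021) analyze trimmed-mean evaluation of a fixed policy. Figura et al. (2021) and Ye et al. (2024) obtain neighborhood convergence on finite state spaces when the Byzantine policies become stationary. Hairi et al. (2024) show that some bias is unavoidable with heterogeneous rewards. Lee & Panagou (2026) obtain exact convergence when only messages are attacked. For unbounded state spaces, Haque & Maguluri (2024) give finite-time temporal-difference (TD) bounds without an adversary.

Adaptive opponents have been treated in finite episodic models with a centralized learner (Tian et al., 2021; Sun & Wang, 2026). Those works compete with the max-min value, a stronger benchmark than ours. They do not cover private rewards, corrupted messages or unbounded states. Khodadadian (2026) studies TD tracking for a sequence of finite models that is fixed in advance.

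Our main tool develops a classical idea: empirical frequencies under general control resemble those of stationary policies. Altman & Shwartz (1991) treat countable models, and Mannor & Tsitsiklis (2005) prove concentration for finite ones. Borkar (2006) uses such occupation measures in stochastic approximation. We need a quantitative version for unbounded functions on a Borel space. Its proof uses the distance potential of Blackwell (1956), which Shimkin & Shwartz (1993) extended to controlled chains.

### 1.3. Our contributions

We show that empirical averages under any adaptive strategy are within $O(n^{-1/2})$ of those of a stationary policy (Lemma B.2). The bound is dimension-free and needs no continuity in the state.

We use this to prove critic and actor theorems with no restriction on how the Byzantine strategy varies. To our knowledge, these are the first such theorems for consensus-based actor-critic learning, even on finite state spaces.

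| | Jiang et al. (2026) | This paper |
|---|---|---|
| Byzantine actions | Slowly varying and convergent | Arbitrary functions of the past |
| Critic radius | A limit superior involving the iterates | $\kappa\Delta$, determined by the model |
| Actor inclusion | Defined through the realized critics | Determined by the model |
| Rates | None | $n^{-1/2}$ (critic), $\tilde O(T^{-1/4})$ (actor) |

Finally, Theorem 4.1 shows that these conclusions are false for the original algorithm. Our algorithm uses one-step TD equations, as do Figura et al. (2021) and Lee & Panagou (2026). We do not treat eligibility traces.

## 2. Model and Algorithm

### 2.1. Service system

The state $s$ lies in a Borel subset $\mathcal S$ of a Euclidean space. In a service system, $s=(x,f)$ consists of unbounded workloads $x$ and affinities $f$. There are $N$ agents, a finite joint action set $\mathcal A$, a transition kernel $P(\cdot\mid s,a)$, and a discount factor $\gamma\in(0,1)$. States and joint actions are observed by everyone. The reward $r_i(s,a)$ is private to agent $i$. We write $|\cdot|$ for Euclidean and Frobenius norms.

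### 2.2. Cooperative and Byzantine agents

Each cooperative agent $i\in\mathcal N^+$ has a policy $\pi_i(\cdot\mid s;\theta^i)$, with $\theta^i$ in a compact box $\Theta^i$. Put $\Theta=\prod_i\Theta^i$ and $\xi^i_\theta(s,a)=\nabla_{\theta^i}\log\pi_i(a_i\mid s;\theta^i)$.

Let $\mathcal F_t$ be the entire history up to $s_t$, including the internal variables of all agents. The Byzantine coalition draws a control $u_t$ from a finite set $\mathcal U$, using an **arbitrary** $\mathcal F_t$-measurable law $q_t$. The joint action then has law $\pi_\theta(\cdot\mid s_t,u_t)$, so the next state has law
$$Q_\theta(\cdot\mid s,u)=\sum_a\pi_\theta(a\mid s,u)P(\cdot\mid s,a).$$
Byzantine messages are also arbitrary and may differ between recipients.

Following Jiang et al. (2026), stability can be enforced by mixing with a known safe policy. A coin selects the learned policy with probability $\epsilon(s)=1/(2+|s|)$ and the safe policy otherwise. Our formulation includes two versions.

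- **Gated model.** There is one common coin, and its safe outcome makes every agent play safely. Otherwise the Byzantine agents play $u_t$. This is the structure used in the proof of their Proposition 3.9.
- **Free model.** Each cooperative agent tosses a private coin, and the Byzantine agents always play $u_t$.

Let $\Sigma$ be the set of stationary randomized policies $\sigma(u\mid s)$. Write $Q_{\theta,\sigma}$ for the resulting state kernel and $\eta_{\theta,\sigma}$ for its invariant law. Expectation over one stationary transition $(s,a,s')$ is denoted by $\mathbb E_{\theta,\sigma}$.

### 2.3. Learning algorithm

Let $\phi(s)$ and $\psi(s,a)$ be the value and reward features, and fix a ridge parameter $\mu\ge0$. With $\phi'=\phi(s')$, define
$$
\begin{aligned}
G&=\mu I+\mathbb E_{\theta,\sigma}\operatorname{diag}\big(\phi(\phi-\gamma\phi')^\top,\ \psi\psi^\top\big),
& h_i&=\mathbb E_{\theta,\sigma}\, r_i\begin{bmatrix}\phi\\ \psi\end{bmatrix},\\
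M_i&=\mathbb E_{\theta,\sigma}\,\xi^i_\theta\begin{bmatrix}\gamma\phi'-\phi\\ \psi\end{bmatrix}^{\top},
& J_i&=\mathbb E_{\theta,\sigma}\,r_i .
\end{aligned}\tag{1}
$$
Collect these quantities, over all $i\in\mathcal N^+$, in one vector $m(\theta,\sigma)$. Set
$$
w_i^*=G^{-1}h_i,\qquad w^*=\frac1{|\mathcal N^+|}\sum_{i\in\mathcal N^+}w_i^*,\qquad
\Delta=\max_i\|w_i^*-w^*\|_\infty,\qquad g^i=M_iw^*.
$$
All are functions of $(\theta,\sigma)$. For $\mu=0$, $w^*$ is the mean-field critic of Jiang et al. with trace parameter zero, and $g^i$ is their actor field at that critic.

The algorithm works in blocks. In block $k$, the agents hold $\theta_k$ fixed and replace the expectations in (1) by averages over the same $n_k$ transitions. We mark these averages with hats. Agent $i$ computes a regularized least-squares TD estimate (Bradtke & Barto, 1996),
$$\hat w_i=(\hat G^\top\hat G+n_k^{-1}I)^{-1}\hat G^\top\hat h_i.\tag{2}$$

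For the next $\lceil\sqrt{n_k}\rceil$ steps, the agents keep playing $\theta_k$ and run one round of coordinate-wise W-MSR per step (LeBlanc et al., 2013). In a round, an agent discards the $H$ largest received values above its own and the $H$ smallest below its own. If fewer than $H$ lie on a side, it discards all of those. It then averages the rest, including its own value, using a fixed weighting rule. With $w_{i,k}$ the final output and $\Pi$ the Euclidean projection, the actor update is
$$\theta^i_{k+1}=\Pi_{\Theta^i}\big(\theta^i_k+\alpha_k\hat M_iw_{i,k}\big).\tag{3}$$

The critic and the actor therefore use the same data with the same weights. The coalition cannot train the critic under one behavior and have the actor use it under another.

## 3. Stability Analysis

### 3.1. Assumptions

**Assumption 3.1.** There are a measurable $V:\mathcal S\to[1,\infty)$ and constants $\rho\in(0,1)$, $B<\infty$ such that:

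1. $Q_\theta V(s,u)\le\rho V(s)+B$ and $PV(s,a)\le BV(s)$ for all $\theta,s,u,a$.
2. For each $R$ there are $n_0\ge1$ and $\epsilon_0>0$ such that every $(\theta,\sigma)$ admits a probability measure $\nu$ with $Q_{\theta,\sigma}^{n_0}(s,\cdot)\ge\epsilon_0\nu$ whenever $V(s)\le R$.

**Assumption 3.2.** The norms of $\phi,\psi,r_i,\xi^i_\theta$ are at most $BV(s)^{1/4}$. Both $\pi_\theta(a\mid s,u)$ and $\xi^i_\theta(s,a)$ are Lipschitz in $\theta$ with constant $BV(s)^{1/4}$.

For the exponential function $V=\sum_ie^{\beta_ix_i}$ used by Jiang et al., this permits polynomial growth of every degree.

**Assumption 3.3.** There is $\delta>0$ with $z^\top G(\theta,\sigma)z\ge\delta|z|^2$ for all $z,\theta,\sigma$.

For $\mu=0$, this is the nondegeneracy condition in their Lemma B.2, taken uniformly in $\sigma$. For $\mu>0$ it holds automatically with $\delta=\mu$, by stationarity and Cauchy–Schwarz. The ridge option thus covers a coalition that withholds some actions entirely. The algorithm does not need to know $\delta$.

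**Assumption 3.4.** Each cooperative agent has at most $H$ Byzantine in-neighbors, and every retained value has weight at least $\underline c\in(0,1)$. The graph is $(2H+1)$-robust: of any two disjoint nonempty node sets, one contains a node with at least $2H+1$ in-neighbors outside that set.

Consider scalar cooperative inputs $x_i$ with mean $\bar x$. Let $\kappa_\ell$ be the least constant such that the outputs $y_i$ of $\ell$ W-MSR rounds satisfy
$$\max_i|y_i-\bar x|\le\kappa_\ell\max_i|x_i-\bar x|$$
for all inputs and all Byzantine messages. Put $\kappa=\inf_\ell\kappa_\ell$. Lemma B.3 gives:

- $\kappa\le1$ always;
- $\kappa\le3H/(N-2H)$ on a complete graph with equal weights;
- $\kappa=0$ for $H=0$ with doubly stochastic weights.

### 3.2. Main results

Constants $C$ may depend on the model and the fixed initial state. They never depend on the Byzantine strategy, the block index or the block lengths.

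The first result reduces Assumption 3.1 to a property of the safe policy.

**Proposition 3.5.** *In either mixture model, let $P^{\rm safe}(\cdot\mid s,u)$ be the kernel when all coins select the safe policy. Suppose Assumption 3.1 holds with $P^{\rm safe}$ in place of $Q_\theta$, for a function $V$ that is bounded on bounded sets. Then it holds for $Q_\theta$, with adjusted constants. In particular, $\sup_t\mathbb EV(s_t)\le C$ under every Byzantine strategy.*

In the gated model, $P^{\rm safe}$ does not depend on $u$. The hypothesis then consists of the drift, small-set and one-step growth conditions used by Jiang et al. In the free model, the safe policy must keep its stabilizing properties whatever the Byzantine agents play.

The second result concerns the critic.

**Theorem 3.6.** *Under Assumptions 3.1–3.4, for every Byzantine strategy there are random policies $\sigma_k\in\Sigma$ and random variables $\zeta_k\ge0$ with*
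$$\mathbb E\zeta_k\le Cn_k^{-1/2}$$
*such that, for all $k$ and all $i,j\in\mathcal N^+$,*
$$\|w_{i,k}-w^*(\theta_k,\sigma_k)\|_\infty\le\kappa\,\Delta(\theta_k,\sigma_k)+\zeta_k,\tag{4}$$
$$\|w_{i,k}-w_{j,k}\|_\infty+|\hat m_k-m(\theta_k,\sigma_k)|\le\zeta_k.\tag{5}$$
*If $\sum_k1/n_k<\infty$, then $\zeta_k\to0$ almost surely.*

By (5), the same $\sigma_k$ serves every agent and also reproduces the average rewards actually received. The radius $\kappa\Delta$ is zero when all agents share a reward, such as the negative total workload. The exponent $1/2$ cannot be improved, since estimating a Bernoulli mean is a special case.

For the actor, stack the matrices $M_i$ into $M$. Let $\bar\Delta=\sup_{\theta,\sigma}\Delta$, which is finite, and define
$$\Gamma(\theta)=\overline{\operatorname{conv}}\big\{M(\theta,\sigma)w:\ \sigma\in\Sigma,\ \|w-w^*(\theta,\sigma)\|_\infty\le\kappa\Delta(\theta,\sigma)\big\}.$$
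Write $N_\Theta(\theta)$ for the normal cone of $\Theta$ at $\theta$.

**Theorem 3.7.** *Under Assumptions 3.1–3.4, the following hold for every Byzantine strategy.*

*(a) If $\sum_k1/n_k<\infty$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then the limit set of $(\theta_k)$ is almost surely internally chain transitive for*
$$\dot\theta\in\Gamma(\theta)-N_\Theta(\theta).\tag{6}$$

*(b) Take $n_k=\lceil k\log^2(k+1)\rceil$ and $\alpha_k=k^{-1/2}$. Let $T$ be the total duration of the first $K$ blocks. With $\sigma_k$ as in Theorem 3.6, every cooperative agent satisfies*
$$
\mathbb E\max_{\vartheta\in\Theta^i}\frac{\sum_{k\le K}n_k\langle g^i(\theta_k,\sigma_k),\vartheta-\theta_k^i\rangle}{\sum_{k\le K}n_k}
\le C\left(\frac{\sqrt{\log T}}{T^{1/4}}+\kappa\bar\Delta\right).\tag{7}
$$

Thus, in the limit, an adaptive coalition can only combine actor directions that stationary policies already produce. If the coalition does settle, a single stationary policy suffices, and no rate of convergence is needed.

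**Corollary 3.8.** *Suppose also that $\sum_k1/n_k<\infty$ and that, for a fixed $\sigma_\infty\in\Sigma$, the average of $\|q_t-\sigma_\infty(\cdot\mid s_t)\|_1$ over the sampling steps of block $k$ tends to zero almost surely. Then (4) and (5) hold with $\sigma_k=\sigma_\infty$ and some $\zeta_k\to0$ almost surely. Theorem 3.7(a) holds with $\Sigma$ replaced by $\{\sigma_\infty\}$ in the definition of $\Gamma$.*

The proofs are in Appendices B and C.

## 4. Case Study

### 4.1. Scenario and setup

Consider a dispatcher with four states: waiting ($0$), service by a high-affinity server ($1$), service by a low-affinity server ($2$), and a cache hit ($3$). All cooperative agents receive the state reward
$$(r_0,r_1,r_2,r_3)=(0,c,0,1),\qquad c=\gamma^2/40.$$

A cooperative router chooses $a\in\{1,2\}$. It picks $a=1$ with probability $x(\theta)=1/(1+e^{-\theta})$, where $\theta\in[-1,1]$. One Byzantine agent chooses $u\in\{0,1\}$. Three further cooperative agents have no decisions to make. The communication graph is complete, and $H=1$.

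States $1,2,3$ return to $0$. From $0$, the system stays with probability $1/2$. Otherwise its next state has law
$$\tfrac14\big[e_a+e_3+2(1-u)e_1+u(e_2+e_3)\big],$$
where $e_j$ denotes the $j$th unit vector. The features are
$$\phi(0)=e_0/\varepsilon,\qquad \phi(j)=\varepsilon e_j\quad(j\ne0),\qquad\psi(s,a)=e_s.$$
They represent every value function and the reward exactly.

No safety mixture is needed. Placing the four states in the unit ball switches off the mixture in Algorithm 1 of Jiang et al. Assumptions 3.1–3.4 hold with $V\equiv1$ and $\mu=0$: state $0$ is reached in one step with probability at least $1/2$, and all stationary probabilities are bounded below.

Against any stationary Byzantine policy, the average reward is $cx(\theta)/12$ plus a term independent of $\theta$. Hence $\theta=1$ is always best and $\theta=-1$ is always worst.

### 4.2. Comparison of the two algorithms

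The original algorithm uses critic step sizes $\alpha_{v,t},\alpha_{\omega,t}$ of the same order and an actor step size $\alpha_{\theta,t}=o(\alpha_{v,t})$. Each sequence is non-summable and square-summable, with consecutive ratios tending to one.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and a sufficiently small $\varepsilon>0$.*

*(a) Run the algorithm of Jiang et al. with trace parameter zero, common initial critics, and any such step sizes. Let the Byzantine agent play*
$$q_t(1)=\tfrac12(1+\sin\tau_t),\qquad \tau_t=\sum_{l<t}\alpha_{v,l}.$$
*Then almost surely $\theta_t\to-1$, and the estimated values eventually satisfy $v_t(1)-v_t(2)\le-\gamma^2/400$. Under every stationary Byzantine policy, the true difference is $+\gamma^2/40$.*

*(b) Run (2)–(3) with a schedule as in Theorem 3.7(a). Under every Byzantine strategy, almost surely $\theta_k=1$ for all large $k$.*

The attack in (a) needs no false messages, and its policy changes by at most $\alpha_{v,t}/2$ per step. It sends traffic to the worse server during periods with many cache hits. The lagging critic credits that server with the resulting reward.

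## 5. Conclusions

Convergence of the Byzantine policies is not needed for resilient actor-critic learning on unbounded state spaces. When the actor and critic use the same block of data, adaptive behavior reduces to stationary behavior with an error of order $n^{-1/2}$. The incremental algorithm lacks this property and can learn the worst policy.

The actor guarantees are first-order. Like the theorem they extend, they do not assert convergence to a point or global optimality. We also do not claim that $\kappa$ or the exponent in (7) is optimal. These questions and the treatment of eligibility traces are left for future work.

# Appendices

## A. Pseudocode

For $k=1,2,\dots$, each cooperative agent $i$ does the following.

1. Play the mixture with parameter $\theta_k^i$ for $n_k$ steps, accumulating $\hat G,\hat h_i,\hat M_i$.
2. Compute $\hat w_i$ by (2).
3. Keep playing for $\lceil\sqrt{n_k}\rceil$ steps while running W-MSR from $\hat w_i$. Call the output $w_{i,k}$.
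4. Update the actor by (3).

The system is never reset, and only critic vectors are transmitted.

## B. Technical Lemmas

Throughout, $L=V^{1/2}$. Assumption 3.1 and Jensen's inequality give, under every strategy,
$$Q_\theta L\le\sqrt\rho\,L+\sqrt B,\qquad \mathbb EV(s_t)\le V(s_0)+\frac B{1-\rho}.\tag{8}$$

### B.1. Uniform ergodicity and regularity

We use Harris' theorem in the following form (Hairer & Mattingly, 2011, Theorems 1.2–1.3). Suppose a kernel $Q$ satisfies $QL\le aL+b$ with $a<1$. Suppose also that $Q(s,\cdot)\ge\epsilon_0\nu$ on $\{L\le R\}$ for some $R>2b/(1-a)$. Then $Q$ has a unique invariant law $\eta$, and $|Q^tf-\eta f|\le C\lambda^t(1+L)$ whenever $|f|\le1+L$. The constants $C$ and $\lambda<1$ depend only on $a,b,R,\epsilon_0$.

By (8), every power of $Q_{\theta,\sigma}$ satisfies the drift condition with $a=\sqrt\rho$ and $b=\sqrt B/(1-\sqrt\rho)$. Apply the theorem to the power supplied by Assumption 3.1, and use (8) for intermediate times. It follows that $\eta_{\theta,\sigma}$ exists and is unique, and that uniformly in $(\theta,\sigma)$,
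$$\sum_{t\ge0}|Q_{\theta,\sigma}^tf(s)-\eta_{\theta,\sigma}f|\le CL(s)\quad\text{if }|f|\le L.\tag{9}$$
The drift condition for $V$ also gives $\eta_{\theta,\sigma}V\le B/(1-\rho)$.

Let $F_\theta(s,a,s')$ be the vector of integrands in (1), so that $m=\mathbb E_{\theta,\sigma}F_\theta$. By Assumption 3.2, both $|F_\theta|$ and its Lipschitz constant in $\theta$ are at most $C(L(s)+L(s'))$.

**Lemma B.1.** *The functions $m,w_i^*,w^*,\Delta$ are bounded and Lipschitz in $\theta$, uniformly in $\sigma$.*

*Proof.* Boundedness of $m$ follows from $\eta_{\theta,\sigma}V\le C$. Write $\mathbb E^s_{\theta,\sigma}$ for expectation over one transition from $s$. Put $f(s)=\mathbb E^s_{\theta,\sigma}F_\theta$ and
$$\tilde f=\sum_{t\ge0}\big(Q_{\theta,\sigma}^tf-m(\theta,\sigma)\big).$$
By (9), $|\tilde f|\le CL$, and for every $s$,
$$m(\theta,\sigma)=\mathbb E^s_{\theta,\sigma}[F_\theta+\tilde f(s')-\tilde f(s)].\tag{10}$$
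Stationarity under $\theta'$ gives, with the same $\tilde f$,
$$m(\theta',\sigma)=\int\mathbb E^s_{\theta',\sigma}[F_{\theta'}+\tilde f(s')-\tilde f(s)]\,\eta_{\theta',\sigma}(ds).$$
By Assumption 3.2 and $PL\le\sqrt B\,L$, this integrand differs from (10) by at most $C|\theta-\theta'|V(s)$. Integration shows that $m$ is Lipschitz. The remaining claims follow from $\|G^{-1}\|_{\rm op}\le1/\delta$. ∎

### B.2. Reduction to stationary policies

**Lemma B.2.** *Fix $\theta$ and let Assumption 3.1 hold. Let $F$ be measurable and $\mathbb R^D$-valued, with $|F(s,a,s')|\le L(s)+L(s')$. Let $\mathcal K$ be the closure of $\{\mathbb E_{\theta,\sigma}F:\sigma\in\Sigma\}$. For every Byzantine strategy, initial state $s_0$ and $n\ge1$,*
$$\mathbb E\operatorname{dist}\Big(\frac1n\sum_{t<n}F(s_t,a_t,s_{t+1}),\ \mathcal K\Big)^2\le\frac{CV(s_0)}n.$$
*Here $C$ depends only on the constants in Assumption 3.1.*

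*Proof.* We drop $\theta$ and write $\bar F(\sigma)=\mathbb E_\sigma F$.

**Step 1: $\mathcal K$ is bounded and convex.** We have $|\bar F(\sigma)|\le2\eta_\sigma L\le C$. Given $\sigma_1,\sigma_2$ and convex weights $b_1,b_2$, put
$$\eta=\sum_jb_j\eta_{\sigma_j},\qquad \sigma(u\mid s)=\sum_jb_j\frac{d\eta_{\sigma_j}}{d\eta}(s)\,\sigma_j(u\mid s).$$
After modification on an $\eta$-null set, $\sigma\in\Sigma$. Since $\eta Q_\sigma=\eta$, uniqueness gives $\eta=\eta_\sigma$. Hence $\bar F(\sigma)=\sum_jb_j\bar F(\sigma_j)$.

Write $\rho_{\mathcal K}(z)=\max_{y\in\mathcal K}\langle z,y\rangle$ for the support function.

**Step 2: a correction that is Lipschitz in the direction.** Let $f(s,u)$ be the conditional mean of $F$ given $(s,u)$, so that $|f|\le CL$. Fix $\beta\in(0,1)$. For $z\in\mathbb R^D$, let $Y_z$ solve
$$Y_z(s)=\max_u\{\langle z,f(s,u)\rangle+\beta QY_z(s,u)\}.\tag{11}$$
By (8), the right side is a contraction in the supremum norm weighted by $L+b$, for a large enough constant $b$. So there is a unique measurable solution bounded by a multiple of $L$, and $Y_0=0$. Let $u_z(s)$ be the first maximizer.

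Fix $z,z'$ and put
$$W=Y_z-Y_{z'},\qquad A(s,u)=\langle z-z',f(s,u)\rangle+\beta QW(s,u).$$
Equation (11) gives
$$A(s,u_{z'}(s))\le W(s)\le A(s,u_z(s)).$$
A measurable randomization between these two controls therefore defines $\sigma\in\Sigma$ with $W(s)=\sum_u\sigma(u\mid s)A(s,u)$. Iterating this identity yields
$$W=\sum_{t\ge0}\beta^tQ_\sigma^t\langle z-z',f_\sigma\rangle,\qquad f_\sigma(s)=\sum_u\sigma(u\mid s)f(s,u).$$
By (9),
$$\left|W(s)-\frac{\langle z-z',\bar F(\sigma)\rangle}{1-\beta}\right|\le C|z-z'|L(s),\tag{12}$$
with $C$ independent of $\beta$.

Choose $s^\circ$ with $V(s^\circ)\le B/(1-\rho)$, which exists because $\eta_\sigma V$ obeys this bound. Put $\Lambda_z=Y_z-Y_z(s^\circ)$. Then $\Lambda_0=0$, and (12) gives
$$|\Lambda_z(s)-\Lambda_{z'}(s)|\le C|z-z'|L(s).\tag{13}$$
Taking $z'=0$ in (12) also gives $(1-\beta)Y_z\le\rho_{\mathcal K}(z)+C(1-\beta)|z|L$. By (11),
$$\langle z,f\rangle\le Y_z-QY_z+(1-\beta)QY_z.$$
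Combining the last two bounds with (8), we obtain for all $s,u$
$$\langle z,f(s,u)\rangle-\rho_{\mathcal K}(z)\le\Lambda_z(s)-Q\Lambda_z(s,u)+C(1-\beta)|z|L(s).\tag{14}$$

**Step 3: the distance potential.** Write $F_t=F(s_t,a_t,s_{t+1})$, $L_t=L(s_t)$ and $X_t=\sum_{l<t}F_l$. Choose any $y_0\in\mathcal K$, and set
$$y_t=\Pi_{\mathcal K}(X_t/t)\quad(t\ge1),\qquad z_t=X_t-ty_t.$$
Then $z_t$ is $\mathcal F_t$-measurable and square integrable, and $z_0=0$. It is normal to $\mathcal K$ at $y_t$, so $\langle z_t,y_t\rangle=\rho_{\mathcal K}(z_t)$.

Since $(t+1)y_t\in(t+1)\mathcal K$,
$$|z_{t+1}|^2\le|z_t+F_t-y_t|^2=|z_t|^2+2\big(\langle z_t,F_t\rangle-\rho_{\mathcal K}(z_t)\big)+|F_t-y_t|^2.\tag{15}$$
Normality also shows that $X_t+y_t=(t+1)y_t+z_t$ projects onto $(t+1)\mathcal K$ at $(t+1)y_t$. The map $I-\Pi_{(t+1)\mathcal K}$ is nonexpansive, so
$$|z_{t+1}-z_t|\le|F_t-y_t|\le C(L_t+L_{t+1}).\tag{16}$$

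Sum (15), take expectations, and apply (14) with $z=z_t$. Using (8),
$$\mathbb E|z_n|^2\le2\,\mathbb E\sum_{t<n}\big[\Lambda_{z_t}(s_t)-\Lambda_{z_t}(s_{t+1})\big]+CnV(s_0)+C(1-\beta)\sum_{t<n}\mathbb E|z_t|L_t.$$
Because $\Lambda_{z_0}=0$, the first sum equals
$$\sum_{t=1}^n\big[\Lambda_{z_t}(s_t)-\Lambda_{z_{t-1}}(s_t)\big]-\Lambda_{z_n}(s_n).$$
By (13), (16) and Young's inequality, this is at most
$$C\sum_{t=1}^n(L_{t-1}+L_t)L_t+\tfrac14|z_n|^2+CL_n^2.$$
Neither $z_t$ nor $C$ depends on $\beta$. Letting $\beta\uparrow1$ and using (8) gives
$$\mathbb E|z_n|^2\le\tfrac12\mathbb E|z_n|^2+CnV(s_0).$$
Since $|z_n|=n\operatorname{dist}(X_n/n,\mathcal K)$, the lemma follows. ∎

### B.3. Resilient consensus

The contraction argument below is that of LeBlanc et al. (2013). We include it to record uniformity over attacks.

**Lemma B.3.** *Under Assumption 3.4, the intervals spanned by the cooperative values are nested. There is $\varrho<1$ such that their length after $\ell$ rounds is at most $C\varrho^\ell$ times the initial length. Moreover, $\kappa_\ell\le\kappa+C\varrho^\ell$, and the three bounds on $\kappa$ in Section 3.1 hold.*

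*Proof.* If a retained value exceeded the cooperative maximum, so would the $H$ discarded high values. This would require $H+1$ Byzantine in-neighbors. The same argument applies to the minimum. Hence the intervals are nested, and $\kappa_\ell$ is nonincreasing and at most one.

Normalize the initial interval to $[0,1]$. After round $r$, let $U_r$ be the set of cooperative agents above $1-\underline c^r/2$, and $D_r$ the set below $\underline c^r/2$. These sets are disjoint. Self-weights give $U_{r+1}\subseteq U_r$ and $D_{r+1}\subseteq D_r$.

If both are nonempty, robustness supplies a member of one, say $U_r$, with $H+1$ cooperative in-neighbors outside it. Their values are below its own, so it retains at least one and leaves the set. After $N$ rounds one set is empty, and the interval has length at most $1-\underline c^N/2$. Repeating the argument gives geometric contraction.

Later outputs remain in the interval of round $\ell$. Thus $\kappa_\ell\le\kappa_{\ell'}+C\varrho^\ell$ for all $\ell'\ge\ell$, and we let $\ell'\to\infty$.

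For $H=0$, doubly stochastic weights preserve the mean, so $\kappa=0$. On a complete graph, the cooperative deviations from $\bar x$ sum to zero. One round deletes at most $2H$ of them and inserts at most $H$ values from their range. At least $N-2H$ values remain, so $\kappa_1\le3H/(N-2H)$. ∎

## C. Proofs of the Main Results

### C.1. Proof of Proposition 3.5

The probability that some coin selects the learned policy is at most $N\epsilon(s)$. Therefore
$$Q_\theta V\le(\rho+NB\epsilon(s))V+B.$$
The coefficient is at most $(1+\rho)/2$ outside a bounded set, and $V$ is bounded on that set. This proves the drift condition.

All coins select the safe policy with probability at least $2^{-N}$. Hence $Q_{\theta,\sigma}^{n_0}\ge2^{-Nn_0}(P_\sigma^{\rm safe})^{n_0}$, which proves minorization. The moment bound is (8). ∎

### C.2. Proof of Theorem 3.6

**Choice of $\sigma_k$.** By Lemma B.1, the functions $m(\cdot,\sigma)$ lie in the separable space of continuous vector-valued functions on $\Theta$. Choose a sequence of policies whose functions are dense in this family. Let $\sigma_k$ be its first member satisfying
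$$e_k:=|\hat m_k-m(\theta_k,\sigma_k)|\le\inf_{\sigma\in\Sigma}|\hat m_k-m(\theta_k,\sigma)|+1/n_k.$$
This choice is measurable. Apply Lemma B.2 to a constant multiple of $F_{\theta_k}$, conditionally on the history at the start of block $k$. With (8), this gives
$$\mathbb Ee_k^2\le C/n_k.\tag{17}$$

Put
$$\zeta_k^\circ=e_k+n_k^{-1/2}+\sqrt{n_k}\,e_k^2\,\mathbf 1\{e_k>\delta/2\}.$$
Then $\mathbb E\zeta_k^\circ\le Cn_k^{-1/2}$. If $\sum_k1/n_k<\infty$, (17) implies $\sum_ke_k^2<\infty$ almost surely, and so $\zeta_k^\circ\to0$.

**Local estimates.** Drop $k$, evaluate all population quantities at $(\theta_k,\sigma_k)$, and let $d=\max_i|\hat w_i-w_i^*|$.

If $e\le\delta/2$, the least singular value of $\hat G$ is at least $\delta/2$. The identity
$$\hat w_i-w_i^*=(\hat G^\top\hat G+n^{-1}I)^{-1}\big[\hat G^\top(\hat h_i-\hat Gw_i^*)-n^{-1}w_i^*\big]$$
then gives $d\le C(e+1/n)$.

If $e>\delta/2$, use the bound $\|(\hat G^\top\hat G+n^{-1}I)^{-1}\hat G^\top\|_{\rm op}\le\sqrt n/2$, which holds for every matrix. Since $|\hat h_i|\le C+e$ and $1+e\le Ce$, we get $(1+e)d\le C\sqrt n\,e^2$. In both cases,
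$$(1+e)d\le C\zeta^\circ.\tag{18}$$

**Consensus.** In the supremum norm, each $\hat w_i$ is within $\Delta+2d$ of the cooperative average of the estimates. That average is within $d$ of $w^*$. Apply Lemma B.3 in each coordinate. Since $\Delta\le C$ and $\varrho^{\sqrt n}\le Cn^{-1/2}$,
$$\|w_i-w^*\|_\infty\le\kappa\Delta+C(d+n^{-1/2}),\qquad \|w_i-w_j\|_\infty\le C(d+n^{-1/2}).\tag{19}$$
Take $\zeta_k$ to be a sufficiently large constant multiple of $\zeta_k^\circ$. ∎

### C.3. Proof of Theorem 3.7

Clip one cooperative agent's output to the cube of radius $\kappa\Delta$ about $w^*$, and call the result $\tilde w$. By (19), $|w_i-\tilde w|\le C(d+n^{-1/2})$ for every cooperative $i$. By (18),
$$|\hat M_iw_i-M_i\tilde w|\le C(1+e)(d+n^{-1/2})+Ce\le C\zeta.$$
Consequently, with $y_k=M\tilde w$,
$$\theta_{k+1}=\Pi_\Theta\big(\theta_k+\alpha_k(y_k+b_k)\big),\tag{20}$$
where
$$y_k\in\Gamma(\theta_k),\qquad |y_k|\le C,\qquad |b_k|\le C\zeta_k,\qquad |y_k^i-g^i(\theta_k,\sigma_k)|\le C\kappa\bar\Delta.$$

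**(a)** We use the following case of Benaïm et al. (2005, Theorem 3.6). Let $\Phi$ be a bounded set-valued map with closed graph and nonempty convex values. Let $X$ be a bounded, locally absolutely continuous curve such that the distance from $(X,\dot X)$ to the graph of $\Phi$ tends to zero. Then the limit set of $X$ is internally chain transitive for $\dot X\in\Phi(X)$.

By Lemma B.1, $\Gamma$ is bounded and Lipschitz in the Hausdorff distance. Choose $R$ exceeding the norm of all its elements by at least one. On $\Theta$, put
$$\Phi(\theta)=\Gamma(\theta)-\{\nu\in N_\Theta(\theta):|\nu|\le R\},$$
and extend $\Phi$ by composition with $\Pi_\Theta$. This map has the required properties.

By (20),
$$(\theta_{k+1}-\theta_k)/\alpha_k=y_k+b_k-\nu_k,\qquad \nu_k\in N_\Theta(\theta_{k+1}),\quad|\nu_k|\le|y_k+b_k|.$$
Almost surely $b_k\to0$ and $\theta_{k+1}-\theta_k\to0$. The displayed slope is therefore within $o(1)$ of $\Phi(\theta_{k+1})$. Apply the cited theorem to the linear interpolation of $(\theta_k)$ with time increments $\alpha_k$. Solutions for $\Phi$ that stay in $\Theta$ also solve (6).

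**(b)** We use the projected-gradient argument of Zinkevich (2003). For every $\vartheta\in\Theta^i$,
$$2\alpha_k\langle y_k^i+b_k^i,\vartheta-\theta^i_{k+1}\rangle\le|\theta_k^i-\vartheta|^2-|\theta_{k+1}^i-\vartheta|^2-|\theta_{k+1}^i-\theta_k^i|^2.$$
Add the inequality $2\alpha_k\langle y_k^i,\theta_{k+1}^i-\theta_k^i\rangle\le\alpha_k^2|y_k^i|^2+|\theta_{k+1}^i-\theta_k^i|^2$. Since $\Theta^i$ is bounded,
$$\langle g^i(\theta_k,\sigma_k),\vartheta-\theta_k^i\rangle\le\frac{|\theta_k^i-\vartheta|^2-|\theta_{k+1}^i-\vartheta|^2}{2\alpha_k}+C(\alpha_k+\zeta_k+\kappa\bar\Delta).$$

Multiply by $n_k$ and sum. Since $n_k/\alpha_k$ is nondecreasing, summation by parts bounds the first term by $Cn_K/\alpha_K$, uniformly in $\vartheta$. Now take the maximum and then the expectation. Using $\sum_{k\le K}n_k\asymp Kn_K$ and $\mathbb E\zeta_k\le Ck^{-1/2}$, the left side of (7) is at most $C(K^{-1/2}+\kappa\bar\Delta)$. Finally, $T\asymp K^2\log^2(K+1)$. ∎

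### C.4. Proof of Corollary 3.8

The almost sure arguments above use only $e_k\to0$. It suffices to prove this for $\sigma_k=\sigma_\infty$.

In block $k$, let $\tilde f$ be the function in (10) for $(\theta_k,\sigma_\infty)$, and put
$$D_t=F_{\theta_k}(s_t,a_t,s_{t+1})+\tilde f(s_{t+1})-\tilde f(s_t)-m(\theta_k,\sigma_\infty).$$
With $\iota_t=\|q_t-\sigma_\infty(\cdot\mid s_t)\|_1$, equation (10) gives $|\mathbb E[D_t\mid\mathcal F_t]|\le C\iota_tL(s_t)$.

By (8), the block averages of $D_t-\mathbb E[D_t\mid\mathcal F_t]$ and of the telescoping terms have second moments $O(1/n_k)$. They therefore vanish almost surely.

For each positive integer $R$, apply Lemma B.2 to $L\mathbf 1\{L>R\}$. Its stationary means are at most $\eta_{\theta,\sigma}V/R\le C/R$. So its block averages have limit superior at most $C/R$ almost surely. Since
$$\iota_tL\le R\iota_t+2L\mathbf 1\{L>R\},$$
letting $k\to\infty$ and then $R\to\infty$ shows that the block averages of $\iota_tL(s_t)$ vanish. Thus $e_k\to0$. ∎

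### C.5. Proof of Theorem 4.1

For every frozen policy pair, state $0$ has stationary probability $2/3$. The score has conditional mean zero, so terms depending only on the current state do not contribute to the actor field. For a value estimate $v$, that field is
$$\frac{\gamma x'(\theta)}{12}\big(v(1)-v(2)\big).\tag{21}$$
States $1$ and $2$ both return to $0$, so their true values differ by $c$.

**Part (b).** Here $\Delta=0$, and $g(\theta,\sigma)=\gamma cx'(\theta)/12$ is bounded below by a positive constant. In (20), $y_k=g(\theta_k,\sigma_k)$ and $b_k\to0$. Since $\sum_k\alpha_k=\infty$, the iterates reach $1$ and stay there.

**Part (a), Step 1: averaging.** The cooperative critics start equal and receive equal rewards. By Lemma B.3, W-MSR leaves their common value unchanged. The value estimates therefore obey
$$v_{t+1}(s_t)=v_t(s_t)+\alpha_{v,t}|\phi(s_t)|^2\big[r_{s_t}+\gamma v_t(s_{t+1})-v_t(s_t)\big],$$
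with other entries unchanged. For large $t$ this is a convex combination of $v_t(s_t)$ and $r_{s_t}+\gamma v_t(s_{t+1})$. Hence $v_t$ is bounded by a deterministic constant. The same holds for the reward weights $\omega_t$.

The vector $Z_t=(v_t,\omega_t,\theta_t,\tau_t)$ changes by $O(\alpha_{v,t})$ per step. Let $D(s,a,s';Z)$ be bounded and Lipschitz in $Z$, with stationary mean $\bar D(Z)$ for frozen $Z$. For $b_t=\alpha_{v,t}$ or $b_t=\alpha_{\theta,t}$, and each fixed $T_0$, we claim that almost surely
$$\max_{n':\ \sum_{t=n}^{n'}b_t\le T_0}\left|\sum_{t=n}^{n'}b_t\big[D(s_t,a_t,s_{t+1};Z_t)-\bar D(Z_t)\big]\right|\longrightarrow0\quad(n\to\infty).\tag{22}$$

This is the Poisson decomposition of Benveniste et al. (1990). The frozen chain reaches $0$ in one step with probability at least $1/2$. Its Poisson solution is therefore bounded and Lipschitz in $Z$. The sum splits into increments of a martingale, which converges because $\sum b_t^2<\infty$, and a remainder bounded by
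$$C\Big(\sup_{t\ge n}b_t+\sum_{t=n}^{n'}|b_{t+1}-b_t|+\sum_{t=n}^{n'}b_t\alpha_{v,t}\Big).$$
The remainder vanishes because $b_{t+1}/b_t\to1$ and $\alpha_{v,t}\to0$. This proves (22).

**Step 2: the periodic critic.** With $x=x(\theta)$, the exit law from state $0$ at phase $\tau$ is $p_j(\tau)=\bar p_j+d_j\sin\tau$, where
$$\bar p=\Big(\frac{1+x}4,\frac{3-2x}8,\frac38\Big),\qquad d=\Big(-\frac14,\frac18,\frac18\Big).$$
Write $v_j$ for $v(j)$. The mean dynamics for frozen $\theta$ are
$$
\dot v_0=\frac{2}{3\varepsilon^2}\Big[\frac\gamma2\sum_{j=1}^3p_j(\tau)v_j-\Big(1-\frac\gamma2\Big)v_0\Big],\qquad
\dot v_j=\frac{\varepsilon^2}3p_j(\tau)\,[r_j+\gamma v_0-v_j].\tag{23}
$$

Each equation is a Bellman residual multiplied by a rate that is bounded below for fixed $\varepsilon$. The flow therefore contracts exponentially in the supremum norm, uniformly in $\theta\in[-1,1]$. It also preserves $[0,(1-\gamma)^{-1}]^4$. Thus (23) has a unique $2\pi$-periodic solution $v^\theta$, which lies in this cube and is continuous in $\theta$.

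On a window of fixed length in the clock $\tau$, the actor moves by $o(1)$. By (22) and Gronwall's inequality, $v_t$ follows (23) on that window with error $o(1)$. Uniform contraction then gives
$$v_t-v^{\theta_t}(\tau_t)\to0\quad\text{almost surely}.\tag{24}$$

**Step 3: the sign of the periodic solution.** All error terms below are uniform in $\theta$ and $\tau$. Let $\bar v_j$ be the period average of $v_j^\theta$, and put $\gamma'=\gamma/(2-\gamma)$.

The second equation in (23) gives $v_j^\theta=\bar v_j+O(\varepsilon^2)$ for $j\ne0$. By the first, $E=v_0^\theta-\gamma'\sum_jp_jv_j^\theta$ satisfies
$$\dot E=-\frac{2-\gamma}{3\varepsilon^2}E+O(1).$$
Periodicity gives $E=O(\varepsilon^2)$. Hence
$$v_0^\theta(\tau)=A_0+A\sin\tau+O(\varepsilon^2),\qquad A_0=\gamma'\sum_j\bar p_j\bar v_j,\quad A=\gamma'\sum_jd_j\bar v_j.$$
Integrating the second equation in (23) over a period yields
$$\bar v_j=r_j+\gamma A_0+\frac{\gamma A\,d_j}{2\bar p_j}+O(\varepsilon^2).\tag{25}$$
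Multiply by $\gamma'd_j$ and sum, using $\sum_jd_j=0$:
$$A\Big(1-\gamma\gamma'\sum_j\frac{d_j^2}{2\bar p_j}\Big)=\gamma'\Big(\frac18-\frac c4\Big)+O(\varepsilon^2).$$
The sum on the left is at most $5/24$. Also $\gamma'\ge\gamma/2$ and $c\le1/40$. Therefore $A\ge19\gamma/320-O(\varepsilon^2)$, which is positive for small $\varepsilon$.

Since $\frac1{1+x}+\frac1{3-2x}\ge\frac4{4-x}\ge1$, equation (25) gives
$$v_1^\theta-v_2^\theta=c-\frac{\gamma A}2\Big(\frac1{1+x}+\frac1{3-2x}\Big)+O(\varepsilon^2)\le-\frac{3\gamma^2}{640}+O(\varepsilon^2).$$
Fix $\varepsilon$ so that this is at most $-\gamma^2/320$. The claim about the critic now follows from (24).

**Step 4: the actor.** By (21), the mean actor direction is eventually at most $-c_1$ for a constant $c_1>0$. Using the critic just before or just after its update changes the direction by only $O(\alpha_{v,t})$.

Consider a late window $[n,n')$ whose total actor step size lies between $3/c_1$ and $4/c_1$. Let $I_{l,n'}$ be the sum of the unprojected increments over $[l,n')$. Projection onto $[-1,1]$ gives
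$$\theta_{n'}+1\le\max\Big\{2+I_{n,n'},\ \max_{n\le l\le n'}I_{l,n'}\Big\}.$$
By (22), the first entry is at most $-1+o(1)$ and the second is $o(1)$. Hence $\theta_t\to-1$ almost surely. ∎
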